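\documentclass[letterpaper,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\newcommand{\col}{\mathrm{col}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\slope}[1]{\left\|#1\right\|_{\sharp,\lambda}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{remark}{Remark}

\begin{document}
\title{A Short Proof of False Discovery Rate Control\\
for Robust Signal Subspace Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the group SLOPE method of Bassett and Oh for detecting sensor array observations which are corrupted by impulsive noise. Their main statistical theorem bounds the method's false discovery rate by $qn_0/n$, where $q$ is the target level and $n_0$ of the $n$ observations are clean. Its proof relies on lemmas from the SLOPE literature which compare two convex programs through partial sums of sorted data. We give a short, self-contained proof of the same bound. One perturbation of the optimizer shows that the discarded observations form the smallest maximizer of a score on subsets. An observation adds the same amount to the score of every subset containing it, and the bound follows by conditioning. The noise may be non-Gaussian, discrete, and differently distributed at different times.
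\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{hort} bursts of interference can badly distort a signal subspace estimated from sensor array data. A natural remedy is to locate the affected observations and remove them, provided that few clean observations are lost along the way. Bassett and Oh \cite{BO} locate them with a group SLOPE penalty. For a fixed estimate of the subspace, they prove that their method controls the false discovery rate (FDR), the expected fraction of the removed observations which were clean \cite[Theorem 4]{BO}. In this paper, we give a simpler proof of that theorem.

The proof in \cite{BO} adapts the argument of Bogdan et al.\ for SLOPE with an orthogonal design \cite{B13,B15}, and it imports the two essential steps as \cite[Lemmas B.1 and B.2]{B15}. The first says that when $r$ hypotheses are rejected, they are the ones whose statistics exceed the $r$th largest penalty weight. The second says that if a rejected statistic and the largest weight are deleted, the smaller SLOPE problem makes exactly $r-1$ rejections. To establish these lemmas, one shows that the solution is ordered like the data, derives two families of inequalities for partial sums of the sorted data, and then excludes both too few and too many rejections in the smaller problem. Group SLOPE \cite{gslope} and sparse-group SLOPE \cite{FE} have been analyzed along the same lines. Kos and Bogdan \cite{KB} send a statistic to infinity instead of deleting it, but also work through the two families of partial sum inequalities.

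Our approach replaces these steps with a single inequality between subsets of observations. It identifies the discarded set as the smallest maximizer of a score which is additive in the data, and the leave-one-out property can be read off from this additivity. We never sort the observations or introduce a second SLOPE problem.

The ingredients have clear precedents. Bach \cite[Proposition 3 and the discussion after it]{Bach}, building on minimum-norm point theory \cite{Fuj}, obtained the support of a proximal point by submodular minimization for a class of norms that includes SLOPE. The description of the support in our Lemma \ref{lem} is an instance of that connection. We prove it from scratch by shifting a block of coordinates, a type of perturbation also used in \cite{B13,B15}. Conditioning on a leave-one-out count is a standard way to analyze the Benjamini--Hochberg procedure \cite{BH,BY}, and our inequality \eqref{threshold} is a form of the self-consistency condition of \cite{BR}. Our contribution is to combine these ideas so that the separate leave-one-out analysis of SLOPE is no longer needed. We are not aware of an earlier proof which does so.

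The remaining subsections specify the model and the estimator. Section \ref{sec:comp} determines which observations are discarded, and Section \ref{sec:stat} proves the FDR bound. Section \ref{sec:ex}, which the proof does not use, justifies two conventions in our statement of the theorem. We conclude in Section \ref{sec:conc}.

\textbf{Notation}. We largely follow \cite{BO}. A matrix $X$ has columns $X_i$, and $\llbracket X\rrbracket$ is the vector of their Euclidean norms. The orthogonal projection onto the column space $\col(A)$ is $P_A$. We write $[n]=\{1,\dots,n\}$. A set $T\subseteq[n]$ has cardinality $|T|$ and indicator vector $\one_T$, and $\one\{E\}$ is the indicator of an event $E$. A distribution function $F$ has quantile function $F^{-1}(p)=\inf\{x:F(x)\ge p\}$ for $0<p<1$. By right continuity, $F(F^{-1}(p))\ge p$.

\subsection{Signal Model}

An array with $m$ channels records a matrix $X\in\mathbb C^{m\times n}$ with columns
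\begin{equation}\label{model}
X_i=A_0\,s(t_i)+\epsilon(t_i)+\delta(t_i),\qquad i\in[n].
\end{equation}
Here $A_0\in\mathbb C^{m\times d}$ has rank $d<m$. The signal $s$ and the interference $\delta$ are deterministic, and the noise vectors $\epsilon(t_1),\dots,\epsilon(t_n)$ are independent with arbitrary distributions. Independence means mutual independence, as it does in the proof in \cite{BO}. We call observation $i$ \emph{clean} if $\delta(t_i)=0$.

\subsection{SLOPE and Group SLOPE}

We list the penalty weights as $\lambda_1\ge\dots\ge\lambda_n\ge0$, so our $\lambda_r$ is the $\lambda_{(n-r+1)}$ of \cite{BO}. The SLOPE penalty $\slope{c}$ of $c\in\mathbb R^n$ multiplies the $r$th largest of the $|c_j|$ by $\lambda_r$ and sums over $r$. By the rearrangement inequality,
\begin{equation}
\slope{c}=\max_{\pi}\sum_{r=1}^n\lambda_r\,|c_{\pi(r)}|,
\end{equation}
where $\pi$ ranges over permutations of $[n]$. This formula shows that the penalty is convex, obeys the triangle inequality, and is nondecreasing in each $|c_j|$. Setting $\Lambda_k=\lambda_1+\dots+\lambda_k$ and $\Lambda_0=0$, we also have $\slope{\one_T}=\Lambda_{|T|}$. The group SLOPE penalty of a matrix $\Delta$ is $\slope{\llbracket\Delta\rrbracket}$.

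\subsection{Estimator for the Interference}

Fix an estimate $\hat A$ of $A_0$, and put
\begin{equation}
Q=I-P_{\hat A},\qquad y=\llbracket QX\rrbracket .
\end{equation}
Let $\hat c$ be the SLOPE proximal point of $y$, that is, the minimizer over $\mathbb R^n$ of
\begin{equation}\label{phi}
\phi(c)=\tfrac12\|c-y\|_2^2+\slope{c}.
\end{equation}
It exists and is unique because $\phi$ is strictly convex and coercive. Since $y\ge0$, taking absolute values of the entries of $c$ cannot increase $\phi$, so $\hat c\ge0$. Write $D=\{i:\hat c_i>0\}$. The interference estimate of \cite{BO} is
\begin{equation}\label{est}
\hat\Delta_i=
\begin{cases}
(\hat c_i/y_i)\,QX_i, & i\in D,\\
0, & i\notin D,
\end{cases}
\end{equation}
and observation $i$ is discarded when $\hat\Delta_i\ne0$. In Section \ref{sec:comp} we check that $y_i>0$ on $D$, so that the discarded set is $D$, and that $\hat\Delta$ solves
\begin{equation}\label{prob}
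\min_{\Delta}\ \tfrac12\|Q(X-\Delta)\|_F^2+\slope{\llbracket\Delta\rrbracket}.
\end{equation}

In \cite{BO}, the factor $\frac12$ appears in the proximal operator but is missing from the displayed matrix objective. We follow the proximal operator, which defines the estimate used in both the algorithm and the FDR proof of that paper. Section \ref{sec:ex} shows that the bound is false under the other scaling.

\subsection{Summary of Main Results}

The proof has one deterministic step and one probabilistic step. Both concern the \emph{score}
\begin{equation}\label{score}
G(T)=\sum_{j\in T}y_j-\Lambda_{|T|},\qquad T\subseteq[n].
\end{equation}

\textbf{Contribution 1} (Computation). By perturbing $\hat c$ in the direction $\one_T-\one_D$, we show directly that $D$ is the smallest maximizer of $G$.

\textbf{Contribution 2} (Statistical Error). We deduce the full bound $\mathrm{FDR}\le qn_0/n$ from the observation that $y_i$ has no effect on how $G$ ranks the sets containing $i$.

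\section{Computation}\label{sec:comp}

In this section the data are fixed. We begin by comparing the score of $D$ with that of an arbitrary set.

\begin{lemma}\label{lem}
For every $T\subseteq[n]$,
\begin{equation}\label{gap}
G(D)-G(T)\ \ge\sum_{j\in D\setminus T}\hat c_j .
\end{equation}
Hence $D$ maximizes $G$, and every maximizer contains $D$.
\end{lemma}

\begin{proof}
Let $v=\one_T-\one_D$. For small $t>0$, subtracting $t$ from all positive entries of $\hat c$ leaves them positive and in the same order, so it lowers the penalty by exactly $t\Lambda_{|D|}$. Adding $t\one_T$ then raises the penalty by at most $t\Lambda_{|T|}$, by the triangle inequality. Since $\hat c$ minimizes $\phi$,
\begin{align*}
0&\le\frac{\phi(\hat c+tv)-\phi(\hat c)}{t}\\
&\le\langle\hat c-y,v\rangle+\Lambda_{|T|}-\Lambda_{|D|}+\tfrac t2\|v\|_2^2\\
&=G(D)-G(T)-\sum_{j\in D\setminus T}\hat c_j+\tfrac t2\|v\|_2^2 .
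\end{align*}
Letting $t\to0$ gives \eqref{gap}. Its right side is nonnegative, and is positive unless $D\subseteq T$.
\end{proof}

For $i\in D$, the choice $T=D\setminus\{i\}$ in \eqref{gap} reads $y_i-\lambda_{|D|}\ge\hat c_i$. Therefore
\begin{equation}\label{threshold}
y_i>\lambda_{|D|}\qquad\text{for all } i\in D.
\end{equation}
In particular $y_i>0$ on $D$, so \eqref{est} is well defined and $\llbracket\hat\Delta\rrbracket=\hat c$.

For completeness, we also verify that \eqref{est} solves the matrix problem, which is \cite[Theorem 1]{BO}.

\begin{theorem}\label{thm:prox}
The matrix $\hat\Delta$ is a minimizer of \eqref{prob}. If $\lambda_n>0$, it is the only one.
\end{theorem}

\begin{proof}
Given $\Delta$, let $c=\llbracket Q\Delta\rrbracket$. Then $\|Q(X_i-\Delta_i)\|_2\ge|y_i-c_i|$ and $\|\Delta_i\|_2\ge c_i$. The objective at $\Delta$ is thus at least $\phi(c)\ge\phi(\hat c)$, and $\phi(\hat c)$ is its value at $\hat\Delta$. If $\lambda_n>0$, the penalty is strictly increasing in each column norm, so every minimizer satisfies $Q\Delta=\Delta$. On that subspace the objective is strictly convex.
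\end{proof}

\section{Statistical Performance}\label{sec:stat}

We now let the data be random. The false discovery rate of $\hat\Delta$ is
\begin{equation}\label{fdr}
\mathrm{FDR}=\sum_{i\text{ clean}}\mathbb E\left[\frac{\one\{i\in D\}}{\max\{|D|,1\}}\right].
\end{equation}

\begin{theorem}[{\cite[Theorem 4]{BO}}]\label{thm:fdr}
Suppose that $n_0$ of the $n$ observations in \eqref{model} are clean, that $\hat A$ is nonrandom, and that $q\in(0,1)$. Let $F_i$ be the distribution function of $\|Q(A_0s(t_i)+\epsilon(t_i))\|_2$, and choose
\begin{equation}\label{recipe}
\lambda_r=\max_{i\in[n]}F_i^{-1}\Big(1-\frac{qr}{n}\Big),\qquad r\in[n].
\end{equation}
Then $\mathrm{FDR}\le qn_0/n$.
\end{theorem}

\begin{proof}
Fix a clean $i$. Then $y_i$ has distribution function $F_i$, so $\mathbb P(y_i>\lambda_r)\le qr/n$ for every $r\in[n]$.

Maximize $G$ over the sets which contain $i$, and let $R_i\in[n]$ be the least cardinality of a maximizer. The value $y_i$ adds the same amount to the score of each of these sets. Hence $R_i$ is determined by finitely many linear inequalities in $(y_j)_{j\ne i}$, and it is independent of $y_i$.

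If $i\in D$, then $D$ is one of the competing sets, and by Lemma \ref{lem} it is the smallest maximizer among them. In that case $R_i=|D|$. Together with \eqref{threshold}, this gives
\begin{equation}
\frac{\one\{i\in D\}}{\max\{|D|,1\}}\le\frac{\one\{y_i>\lambda_{R_i}\}}{R_i}.
\end{equation}
Given $R_i=r$, the right side has expectation $\mathbb P(y_i>\lambda_r)/r\le q/n$. Each of the $n_0$ terms in \eqref{fdr} is therefore at most $q/n$.
\end{proof}

The tuning rule for Gaussian noise follows as in \cite{BO}.

\begin{corollary}[{\cite[Corollary 1]{BO}}]
If $\hat A=A_0$ and each $\epsilon(t_i)$ is circular complex Gaussian with mean zero and covariance $\sigma^2 I$, then $\mathrm{FDR}\le qn_0/n$ for the weights
\begin{equation}
\lambda_r=\frac{\sigma}{\sqrt2}\,F^{-1}_{\chi_{2(m-d)}}\Big(1-\frac{qr}{n}\Big).
\end{equation}
\end{corollary}

\begin{proof}
We have $QA_0=0$. In an orthonormal basis of $\col(Q)$, the real and imaginary parts of the coordinates of $Q\epsilon(t_i)$ are $2(m-d)$ independent $N(0,\sigma^2/2)$ variables. The stated weights are thus those in \eqref{recipe}.
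\end{proof}

\begin{remark}
The proof of Theorem \ref{thm:fdr} uses only two properties of the nonnegative vector $y$. Each clean $y_i$ is independent of the vector of remaining entries, and it satisfies $\mathbb P(y_i>\lambda_r)\le qr/n$. The contaminated observations may therefore depend on one another arbitrarily. Taking the $y_i$ to be absolute values of independent Gaussian statistics also recovers the original theorem for SLOPE \cite[Theorem 1.3]{B13}.
\end{remark}

\section{Examples}\label{sec:ex}

The wording of \cite{BO} allows two readings of the scaling and two of the independence assumption. In each case we have adopted the reading used in its proof. The examples below show that the other reading makes the statement false, so these choices lose nothing. In both examples $\hat A=A_0$, $m-d=1$, and all observations are clean. The FDR is then the probability that anything is discarded.

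\subsection{Scaling of the Objective}

Take $n=1$ and standard complex Gaussian noise. Then $\mathbb P(y_1>x)=e^{-x^2}$ for $x\ge0$, and \eqref{recipe} gives $\lambda_1=\sqrt{\log(1/q)}$. Omitting the factor $\frac12$ from \eqref{prob} is equivalent to halving $\lambda_1$. The observation would then be discarded whenever $y_1>\lambda_1/2$, which has probability $q^{1/4}>q$. With that objective, the weights \eqref{recipe} should be doubled.

\subsection{Pairwise Independent Noise}

Take $n=3$ and $\epsilon(t_i)=y_iu$, where $u$ is a unit vector in $\col(Q)$. Let $y=(0,0,0)$ with probability $3/16$. Give probability $1/16$ to each of the $13$ distinct rearrangements of
\[
(2,2,2),\quad(2,1,0),\quad(2,0,0),\quad(1,1,0).
\]
For $i\ne j$ and $a,b\in\{0,1,2\}$, counting outcomes gives
\[
\big[\mathbb P(y_i=a,\,y_j=b)\big]_{a,b}
=\frac1{16}\begin{pmatrix}4&2&2\\2&1&1\\2&1&1\end{pmatrix}.
\]
The $y_i$ are thus pairwise independent, with marginal probabilities $(\frac12,\frac14,\frac14)$. For $q=3/4$, the rule \eqref{recipe} gives $\lambda=(1,0,0)$. Each nonzero outcome has $G([3])>0=G(\emptyset)$, so $D\ne\emptyset$ by Lemma \ref{lem}. Hence $\mathrm{FDR}=13/16>q$.

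\section{Conclusion}\label{sec:conc}

We have given a short proof of the false discovery rate bound of Bassett and Oh, with the same weights and the same constant. The only fact about the optimizer which the bound requires is inequality \eqref{gap}. It supplies a threshold which every discarded observation exceeds, and it shows that once an observation is discarded, the total number discarded is determined by the other observations. Ties, atoms, and zero weights need no separate treatment. As in \cite{BO}, the guarantee is for a fixed subspace estimate, and it does not cover an estimate fitted to the same observations.

\end{document}
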